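# Optimal first-order methods for smooth and strongly convex composite optimization with prescribed proximal step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prox-ITEM minimizes $f+g$, with $f$ $L$-smooth and $\mu$-strongly convex and $g$ convex, at the exact minimax rate. Its proximal step sizes grow to $1/\sqrt{\mu L}$. We ask which proximal step sizes an optimal method can use. For every prescribed sequence of step sizes, we determine the exact minimax distance to the solution over all deterministic methods. It is given by a second-order cone program and attained by a method whose state consists of six vectors. We then find, in closed form, all sequences that allow the bound of Prox-ITEM. Each step size must lie in an interval whose geometric midpoint is the step size of Prox-ITEM, and these intervals tend to $[1/L,1/\mu]$. For a constant step size $\gamma$, the optimal linear rate is $1-\sqrt{\min\{\gamma\mu,\ \mu/L,\ 1/(\gamma L)\}}$. The only exactly optimal constant step size is $2/(L+\mu)$, and the standard step size $1/L$ costs at most two extra iterations.

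**Mathematics subject classification 2020.** 65K05, 68Q25, 90C25, 90C60

## 1 Introduction

The step size of a proximal operator cannot always be chosen freely. The operator may rest on a matrix factorization that is computed once, or on an inner solver whose cost grows with the step size. We study the effect of such restrictions on the problem

$$\operatorname*{minimize}_{x\in\mathcal H}\ f(x)+g(x) \tag{1.1}$$

under the following standing assumption, which ensures a unique solution $x^\star$.

**Assumption 1.1.**

(i) $\mathcal H$ is a real Hilbert space.

(ii) $f:\mathcal H\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L<+\infty$.

(iii) $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, and convex.

Put $q=\mu/L$, and define $A_k=A_k(q)$ and $\delta_k$ by $A_0=0$ and

$$A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2},\qquad \delta_k=\sqrt{\frac{A_{k+1}}{1+qA_{k+1}}}. \tag{1.2}$$

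Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor [20] showed that $N$ iterations of their method Prox-ITEM reduce the squared distance to $x^\star$ by the optimal factor $(1+qA_N)^{-1}$. The method moves the proximal operation away from the usual gradient step and performs it with step sizes $\delta_k/L$, which increase to $1/\sqrt{\mu L}$. For ill-conditioned problems, this is much longer than the step size $1/L$ of FISTA [2]. The lower bound in [20] takes $g=0$, so it cannot tell whether such steps are needed.

Our question is *which proximal step sizes an optimal method can use, and what the other step sizes cost*. We answer it by computing the minimax risk for every prescribed sequence $\gamma_0,\dots,\gamma_{N-1}$. The risk equals $(1+qA_N)^{-1}$ exactly when each $\gamma_k$ lies in an explicit interval $[\gamma_k^-,\gamma_k^+]$, and

$$\sqrt{\gamma_k^-\gamma_k^+}=\delta_k/L .$$

Thus, the step sizes of Prox-ITEM are at the center of the set of optimal choices. For a constant step size $\gamma$, the best linear rate for $\|z^k-x^\star\|$, where $z^k$ is the output after $k$ iterations, is

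$$\begin{cases}1-\sqrt{\gamma\mu}&\text{if }\gamma\le 1/L,\\ 1-\sqrt{\mu/L}&\text{if }1/L\le\gamma\le1/\mu,\\ 1-1/\sqrt{\gamma L}&\text{if }\gamma\ge1/\mu.\end{cases}$$

The upper bounds come from a prescribed-step method, PS-ITEM, and a stationary version, PS-TMM. Algorithm 1 displays PS-TMM for $\gamma=1/L$, the shortest constant step size that permits the rate $1-\sqrt q$ of the triple momentum method (TMM) [22].

> **Algorithm 1** (PS-TMM with step size $1/L$)
>
> **Initialization:** $\rho=1-\sqrt q$, $\ z^1=x^0$, $\ s^1=-\nabla f(x^0)/L$, $\ u^1=x^0+s^1$, $\ x^1=\operatorname{Prox}_g^{1/L}(u^1)$.
>
> **For** $k=1,2,\dots$
>
> $$\begin{aligned}
> y^k&=\big(2\sqrt q\,z^k+\rho(u^k-s^k)\big)/(1+\sqrt q)\\
> u^{k+1}&=y^k-\nabla f(y^k)/L\\
> \bar z^{k+1}&=\rho z^k+\sqrt q\,y^k-\nabla f(y^k)/(\sqrt qL)\\
> v^k&=\rho^2x^k+(1-\rho^2)\bar z^{k+1}-\rho s^k\\
> x^{k+1}&=\operatorname{Prox}_g^{1/L}(v^k)\\
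> z^{k+1}&=\bar z^{k+1}-(v^k-x^{k+1})/\sqrt q\\
> s^{k+1}&=\rho s^k+\sqrt q\,(v^k-x^{k+1})
> \end{aligned}$$

### 1.1 Related work

For $g=0$, the factor $(1+qA_N)^{-1}$ is attained by the information-theoretic exact method (ITEM) [18] and is optimal by [7]. Other performance measures for smooth problems were recently settled in [5, 23]. For (1.1), the closest work is [20], which also obtains the TMM rate with the constant step size $1/\sqrt{\mu L}$. Ushiyama's method [21] uses proximal step sizes of at most $1/L$. To leading order, its bound on the squared distance has exponent $\sqrt{2q}$ per iteration, compared with $2\sqrt q$ for Algorithm 1.

The closest result on prescribed step sizes that we know is the exact lower bound of Jang, Das Gupta, and Ryu [11, Section 4.4] for proximal minimization of a single convex function. The dependence on the step size has also been studied for particular methods, such as Douglas–Rachford splitting [9]. Control-theoretic synthesis [14, 17] produces time-invariant methods with certified rates. Zoll and Grimmer [25] characterize all optimal fixed-step subgradient methods, a question similar in spirit to ours. To our knowledge, the minimax risk of (1.1) has not previously been determined as a function of the proximal step sizes.

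Our proofs use several known ideas. Designing methods through conic duality comes from performance estimation [6, 8, 19]. Our update combines the reflection identity behind Peaceman–Rachford splitting [13] with averaging as in the accelerated proximal-point method [10]. We average points for short steps and subgradients for long steps, in analogy with causal and anticausal Zames–Falb multipliers [12, 24]. The lower bound reveals the solution a few coordinates at a time, as in [7, 16]. Its oracle answers come from a variant of the classical minimax proof of the monotone extension theorem [4, 15].

### 1.2 Organization

Section 1.3 writes both oracles in a common form. Section 2 defines the methods and states four theorems. Section 3 contains a Lyapunov inequality, an extension lemma, and some scalar estimates. The theorems are proved in Sections 4–7, and Section 8 concludes.

### 1.3 Notation and preliminaries

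We write $\mathcal F_{\mu,L}$ and $\mathcal F_{0,\infty}$ for the classes in Assumption 1.1(ii) and (iii). For $h\in\mathcal F_{0,\infty}$, the conjugate is $h^*$, and $p=\operatorname{Prox}_h^\gamma(v)$ means that $(v-p)/\gamma\in\partial h(p)$. We recall that

$$r\in\partial h(p)\iff p\in\partial h^*(r)\iff h(p)+h^*(r)=\langle p,r\rangle .$$

Linear and quadratic forms in $w=(x,s)\in\mathbb R^2$ are extended to $\mathcal H^2$ by reading products as inner products. A nonnegative quadratic form is a sum of squares, so it remains nonnegative on $\mathcal H^2$.

A function is convex and $1$-smooth if and only if it is the Moreau envelope $v\mapsto\min_p\{\varphi(p)+\frac12\|v-p\|^2\}$ of some $\varphi\in\mathcal F_{0,\infty}$. Its gradient is then $\mathrm{Id}-\operatorname{Prox}^1_\varphi$ [1, Proposition 12.30 and Theorem 18.15]. Rescaling gives the following.

**Proposition 1.2.** *A function $f$ belongs to $\mathcal F_{\mu,L}$ if and only if, for some $\varphi\in\mathcal F_{0,\infty}$,*

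$$\frac{f(y)}L=\frac q2\|y\|^2+\frac1{1-q}\min_p\Big\{\varphi(p)+\frac12\|(1-q)y-p\|^2\Big\}.$$

*In that case, $\operatorname{Prox}^1_\varphi((1-q)y)=y-\nabla f(y)/L$.*

Hence, evaluating $f$ and $\nabla f$ at a point is equivalent to evaluating $\operatorname{Prox}_\varphi^1$ together with the value of $\varphi$ at the result. We number the oracle calls by $j$, with $j=2k$ for the gradient call and $j=2k+1$ for the proximal call of round $k$. Each call has a function $h_j$, a step size $\ell_j$, and two linear forms $P_j,Q_j$:

$$(h_j,\ \ell_j,\ P_j,\ Q_j)=\begin{cases}(\varphi,\ 1,\ x+s,\ -qx-s)&\text{if }j=2k,\\ (g/L,\ L\gamma_k,\ x,\ s)&\text{if }j=2k+1.\end{cases}$$

By Proposition 1.2, a pair $w^\star\in\mathcal H^2$ equals $(x^\star,-\nabla f(x^\star)/L)$ if and only if

$$Q_j(w^\star)\in\partial h_j(P_j(w^\star))\qquad\text{for }j=0,1. \tag{1.3}$$

## 2 Main results

Fix $N\ge1$ and $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_{N-1})\in(0,\infty)^N$. A method in the class $\mathcal A(\boldsymbol\gamma)$ receives $x^0$ and runs for $N$ rounds. In round $k$, it first chooses $y$ and receives $f(y)$ and $\nabla f(y)$. It then chooses $v$ and receives $p=\operatorname{Prox}^{\gamma_k}_g(v)$ and $g(p)$. The queries and the output may be arbitrary deterministic functions of $\mu$, $L$, $\boldsymbol\gamma$, $x^0$, and the previous answers. With $\mathcal H$ infinite-dimensional, the minimax risk is

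$$\mathcal R(\boldsymbol\gamma)=\inf_{\mathsf A\in\mathcal A(\boldsymbol\gamma)}\ \sup_{f\in\mathcal F_{\mu,L},\ g\in\mathcal F_{0,\infty},\ x^0\ne x^\star}\ \frac{\|\mathsf A(f,g,x^0)-x^\star\|^2}{\|x^0-x^\star\|^2}.$$

**Definition 2.1 (Plan).** Consider a call with data $(h,\ell,P,Q)$, a quadratic form $W$ on $\mathbb R^2$, and a number $C\ge0$. A pair $(\Delta,\lambda)$ with $\Delta\ge0$ and $\lambda>0$ is *admissible* for $(W,C)$ if

$$M:=W-\frac{\Delta}{4\lambda}(P+\lambda Q)^2\ \ge0\quad\text{on }\mathbb R^2, \tag{2.1}$$

$$\Delta\max\{\lambda/\ell,\ \ell/\lambda\}\le C+\Delta. \tag{2.2}$$

A *plan* is a sequence $(\Delta_j,\lambda_j)_{j=0}^{2N-1}$ whose $j$th member is admissible, at call $j$, for

$$W_j=x^2-\sum_{i<j}\Delta_iP_iQ_i,\qquad C_j=\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ 2)}\Delta_i .$$

Its *value* is $\inf_{s\in\mathbb R}W_{2N}(1,s)$. We let $\tau(\boldsymbol\gamma)$ be the supremum of the values of all plans.

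The number $\Delta$ is the weight of the call in the analysis. The number $\lambda$ is a step size that the method simulates using the available step size $\ell$. The form that results from an admissible pair is again nonnegative, because

$$W-\Delta PQ=M+\frac\Delta{4\lambda}(P-\lambda Q)^2. \tag{2.3}$$

Our methods store an estimate $\hat w\in\mathcal H^2$ of $w^\star$ and one pair $(\bar p,\bar r)\in\mathcal H^2$ for each of the two functions. A call updates $\hat w$ and the pair of the function being called.

> **Algorithm 2** (One call, with data $(h,\ell,P,Q)$ and parameters $(W,C,\Delta,\lambda)$)
>
> If $\Delta=0$, leave the state unchanged. Otherwise, put $\theta=\min\{1,\ell/\lambda\}$ and $\eta=\min\{1,\lambda/\ell\}$, and compute
>
> $$\begin{aligned}
> v&=(1-\theta)\bar p+\ell(1-\eta)\bar r+\theta\,(P+\lambda Q)(\hat w),\\
> p&=\operatorname{Prox}^\ell_h(v),\qquad r=(v-p)/\ell,\\
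> p^+&=\bar p+(p-\bar p)/\theta,\qquad r^+=\bar r+(r-\bar r)/\eta,\\
> (\bar p',\bar r')&=\big(C(\bar p,\bar r)+\Delta(p^+,r^+)\big)/(C+\Delta),\\
> \hat w'&\in\operatorname*{argmin}_{w\in\mathcal H^2}\Big\{M(\hat w-w)+\frac\Delta{4\lambda}\big\|p^+-\lambda r^+-(P-\lambda Q)(w)\big\|^2\Big\}.
> \end{aligned}$$
>
> The primed quantities form the new state.

The last line is a linear least-squares problem with scalar coefficients, solved by a $2\times2$ pseudoinverse. Given a plan, **PS-ITEM** starts from $\hat w=(x^0,0)$ and zero pairs. It applies Algorithm 2 with parameters $(W_j,C_j,\Delta_j,\lambda_j)$ for $j=0,\dots,2N-1$, and returns the first component of $\hat w$.

**Theorem 2.2.** *For every $\boldsymbol\gamma\in(0,\infty)^N$,*

$$\mathcal R(\boldsymbol\gamma)=1/\tau(\boldsymbol\gamma).$$

*A plan of value $\tau(\boldsymbol\gamma)$ exists and is obtained from a second-order cone program with $O(N)$ variables and constraints. With this plan, PS-ITEM attains $\mathcal R(\boldsymbol\gamma)$.*

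Theorem 2.2 is proved in Section 4. The upper bound holds in every Hilbert space, and the lower bound needs only $\dim\mathcal H\ge6N+3$.

We next identify the step sizes that lose nothing. Define

$$B_k=A_k+\sqrt{(1+A_k)(1+qA_k)}-1\quad(0\le k<N),\qquad B_N=(1+q)A_N .$$

For $0\le k<N$, define $\vartheta_k,\vartheta_k'\in[0,\pi]$ by

$$\cos\vartheta_k=\frac{(1+q)A_{k+1}-B_k}{2\sqrt{A_{k+1}(1+qA_{k+1})}},\qquad \cos\vartheta_k'=\frac{(1+q)A_{k+1}-B_{k+1}}{2\sqrt{A_{k+1}(1+qA_{k+1})}},$$

and put

$$E_k=2A_{k+1}\big(1-\cos(\vartheta_k'-\vartheta_k)\big),\qquad \gamma_k^-=\frac{E_k}{LB_{k+1}},\qquad \gamma_k^+=\frac{(\delta_k/L)^2}{\gamma_k^-}.$$

These quantities do not depend on $N$, except in the last round $k=N-1$.

**Theorem 2.3.** *The numbers $\gamma_k^\pm$ are well defined, and $\gamma_k^-\le\delta_k/L\le\gamma_k^+$. For every $\boldsymbol\gamma$, we have $\mathcal R(\boldsymbol\gamma)\ge(1+qA_N)^{-1}$, with equality if and only if*

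$$\gamma_k^-\le\gamma_k\le\gamma_k^+\qquad\text{for all }k=0,\dots,N-1.$$

*Moreover, $\gamma_0^-=\gamma_0^+=2/(L+\mu)$. For rounds other than the last, $\gamma_k^-\to1/L$ and $\gamma_k^+\to1/\mu$ as $k\to\infty$.*

Theorem 2.3 is proved in Section 5, which also gives the optimal plan explicitly.

**Remark 2.4.** As $q\to0$, with $N\ge4$, the first three intervals for $L\gamma_k$ become approximately $\{2\}$, $[1.22,\,8.55]$, and $[1.12,\,17.2]$.

The stationary method needs no horizon. Put

$$\rho=1-\sqrt q,\qquad \nu=1-\rho^2,\qquad U=(x+s)(qx+s)-(1+\sqrt q)xs=qx^2-\sqrt q\,\rho\,xs+s^2 .$$

In round $0$, **PS-TMM** evaluates $\nabla f(x^0)$ and $\operatorname{Prox}_g^{\gamma_0}(x^0-\gamma_0\nabla f(x^0))$. It sets $\hat w=(x^0,-\nabla f(x^0)/L)$, and it sets each pair $(\bar p,\bar r)$ to the answer $(p,r)$, with $r\in\partial h_j(p)$, of the corresponding call. In each round $k\ge1$, it applies Algorithm 2 with

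$$(W,C,\Delta,\lambda)=\begin{cases}\big(\rho^2U,\ \rho^2,\ \nu,\ 1/\nu\big)&\text{for the gradient call},\\ \big(U+(1+\sqrt q)\nu xs,\ (1+\sqrt q)\rho^2,\ (1+\sqrt q)\nu,\ \hat\lambda_k\big)&\text{for the proximal call},\end{cases} \tag{2.4}$$

where $\hat\lambda_k$ is the point of $[1/\nu,\ \nu/q]$ nearest to $L\gamma_k$. Let $z^k$ be the first component of $\hat w$ after $k$ rounds.

**Theorem 2.5.** *Let $(\gamma_k)_{k\ge0}$ be any sequence in $[1/L,1/\mu]$. Then PS-TMM satisfies*

$$\|z^k-x^\star\|^2\le\frac{4+L\gamma_0}{2q}\,(1-\sqrt q)^{2(k-1)}\,\|x^0-x^\star\|^2\qquad\text{for all }k\ge1.$$

*If $\gamma_k=1/L$ for all $k$, then PS-TMM is Algorithm 1.*

Theorem 2.5 is proved in Section 6. Our last result concerns constant step sizes.

**Theorem 2.6.** *For $\gamma>0$, let $\mathcal R_N(\gamma)=\mathcal R(\gamma,\dots,\gamma)$ and $q_\gamma=\min\{\gamma\mu,\ \mu/L,\ 1/(\gamma L)\}$.*

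*(i) We have $\mathcal R_N(\gamma)\ge\big(1+q_\gamma A_N(q_\gamma)\big)^{-1}$ and $\lim_{N\to\infty}\mathcal R_N(\gamma)^{1/(2N)}=1-\sqrt{q_\gamma}$.*

*(ii) If $\gamma\ge1/\mu$, then $\mathcal R_N(\gamma)\ge\big(1+q\,q_\gamma A_N(q_\gamma)\big)^{-1}$.*

*(iii) We have $\mathcal R_N(\gamma)=(1+qA_N)^{-1}$ if and only if $\gamma=2/(L+\mu)$.*

*(iv) If $\gamma\le1/L$ and $N\ge2$, then $\mathcal R_N(\gamma)\le\big(1+q_\gamma A_{N-2}(q_\gamma)\big)^{-1}$.*

Theorem 2.6 is proved in Section 7.

**Remark 2.7.** The two ends of $[1/L,1/\mu]$ have the same linear rate but different transients. With $\gamma=1/L$, two extra rounds recover the guarantee of Prox-ITEM. With $\gamma=1/\mu$, halving the squared distance already requires $qA_N\ge1/q$. By (3.5) below, this takes at least $(\frac12-o(1))\sqrt{L/\mu}\,\ln(L/\mu)$ rounds as $L/\mu\to\infty$.

## 3 Auxiliary estimates

### 3.1 Lyapunov analysis for one oracle call

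Consider a call with data $(h,\ell,P,Q)$, and put $p^\star=P(w^\star)$ and $r^\star=Q(w^\star)$. By (1.3), the convex functions

$$\mathcal I(p)=h(p)-h(p^\star)-\langle r^\star,p-p^\star\rangle,\qquad \mathcal I^*(r)=h^*(r)-h^*(r^\star)-\langle p^\star,r-r^\star\rangle$$

are nonnegative, and

$$r\in\partial h(p)\quad\Longrightarrow\quad\mathcal I(p)+\mathcal I^*(r)=\langle p-p^\star,r-r^\star\rangle. \tag{3.1}$$

Let $\Gamma=\mathcal I(\bar p)+\mathcal I^*(\bar r)$, and let $\Gamma'$ be its value after the call. We write $\Gamma_\varphi$ and $\Gamma_g$ to distinguish the two functions, and use the convention $0\cdot(+\infty)=0$.

**Lemma 3.1 (Lyapunov inequality).** *If $(\Delta,\lambda)$ is admissible for $(W,C)$, then Algorithm 2 satisfies*

$$(W-\Delta PQ)(\hat w'-w^\star)+(C+\Delta)\Gamma'\le W(\hat w-w^\star)+C\,\Gamma .$$

*Proof.* We may assume that $\Delta>0$ and $C\Gamma<+\infty$. Since $\ell\eta=\theta\lambda$,

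$$v=p+\ell r=(1-\theta)\bar p+\ell(1-\eta)\bar r+\theta(p^++\lambda r^+).$$

Comparing this with the definition of $v$ gives $p^++\lambda r^+=(P+\lambda Q)(\hat w)$. Therefore,

$$\begin{aligned}
W(\hat w-w^\star)&=M(\hat w-w^\star)+\frac\Delta{4\lambda}\|p^+-p^\star+\lambda(r^+-r^\star)\|^2\\
&=M(\hat w-w^\star)+\frac\Delta{4\lambda}\|p^+-p^\star-\lambda(r^+-r^\star)\|^2+\Delta\langle p^+-p^\star,r^+-r^\star\rangle .
\end{aligned}$$

The first two terms in the last line are the least-squares objective of Algorithm 2 evaluated at $w^\star$. That objective is nonnegative, is minimized at $\hat w'$, and has quadratic part $W-\Delta PQ$ by (2.3). Hence

$$W(\hat w-w^\star)\ge(W-\Delta PQ)(\hat w'-w^\star)+\Delta\langle p^+-p^\star,r^+-r^\star\rangle .$$

It remains to show that

$$(C+\Delta)\Gamma'-C\Gamma\le\Delta\langle p^+-p^\star,r^+-r^\star\rangle. \tag{3.2}$$

If $C=0$, then (2.2) forces $\theta=\eta=1$, and (3.2) follows from (3.1). Let $C>0$. By (2.2), $\bar p'$ is a convex combination of $\bar p$ and $p$, with weight $\Delta/(\theta(C+\Delta))$ on $p$. The same holds for $\bar r'$, with $\eta$ in place of $\theta$. Convexity bounds the left-hand side of (3.2) by

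$$\Delta\Big[\mathcal I(p)+\mathcal I^*(r)+(\theta^{-1}-1)\big(\mathcal I(p)-\mathcal I(\bar p)\big)+(\eta^{-1}-1)\big(\mathcal I^*(r)-\mathcal I^*(\bar r)\big)\Big].$$

The subgradient inequalities give $\mathcal I(p)-\mathcal I(\bar p)\le\langle p-\bar p,r-r^\star\rangle$ and $\mathcal I^*(r)-\mathcal I^*(\bar r)\le\langle p-p^\star,r-\bar r\rangle$. With (3.1), the bracket is thus at most

$$\langle p-p^\star,r-r^\star\rangle+\langle p^+-p,r-r^\star\rangle+\langle p-p^\star,r^+-r\rangle .$$

At least one of $\theta,\eta$ equals $1$, so $p^+=p$ or $r^+=r$. The last expression therefore equals $\langle p^+-p^\star,r^+-r^\star\rangle$. ∎

### 3.2 An extension lemma for the lower bound

For quadruples $(p_i,r_i,F_i,G_i)\in\mathcal H^2\times\mathbb R^2$, put

$$[i,l]=\langle p_i,r_l\rangle-F_i-G_l .$$

A *record* is a finite, possibly empty, family of quadruples with $[i,l]\le0$ and $[i,i]=0$ for all $i,l$. Every nonempty record comes from a convex function. Indeed, $h=\max_l\{\langle\cdot,r_l\rangle-G_l\}$ satisfies $h(p_i)=F_i$ and $r_i\in\partial h(p_i)$.

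A *candidate* for a record is one more quadruple, indexed by $\circ$, such that $[i,\circ]\le0$ and $[\circ,i]\le0$ for every $i$ in the record. Its *defect* is $[\circ,\circ]$, which may have either sign. A candidate with zero defect can be appended to the record.

**Lemma 3.2.** *Let $\mathcal E\perp\mathcal E'$ be finite-dimensional subspaces. Consider a record and a candidate whose vectors lie in $\mathcal E$. Let $v\in\mathcal E$, $\ell>0$, $\pi,\chi\in\mathcal E'$, and $\alpha,\beta\ge0$. Add $(\pi,\chi,\beta,\alpha)$ to the candidate, and let $D$ be the defect of the result. Suppose that*

$$\xi\zeta(D+\alpha+\beta)\le\frac{\|\xi\pi+\ell\zeta\chi\|^2}{4\ell}+\alpha\zeta^2+\beta\xi^2\qquad\text{for all }\xi,\zeta\ge0. \tag{3.3}$$

*Then the record can be extended by a quadruple $(p,r,F,G)$ with $p,r\in\mathcal E+\mathcal E'$ and $p+\ell r=v$, so that the modified candidate is a candidate for the extended record.*

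*Proof.* Let $\circ$ denote the modified candidate. By orthogonality, $[i,\circ]\le-\alpha$ and $[\circ,i]\le-\beta$ for each $i$ in the record. Below, the indices $i,l$ range over the record and $\circ$. With $p=v-\ell r$, consider the strongly convex function

$$\Psi(r)=\max_l\{\langle p,r_l\rangle-G_l\}+\max_i\{\langle p_i,r\rangle-F_i\}-\langle p,r\rangle,\qquad r\in\mathcal E+\mathcal E' .$$

It suffices to show that $\Psi(r)\le0$ at its minimizer. We then take $F$ to be the first maximum and $G=\langle p,r\rangle-F$. Since $G$ is at least the second maximum, all the required inequalities hold.

By the optimality condition for $\Psi$, there are convex weights $(\zeta_l)$ and $(\xi_i)$, supported on the active indices, with the following property. If the two maxima are replaced by the corresponding averages, the resulting convex quadratic has the same minimizer and minimum value as $\Psi$. With $\tilde p=\sum_i\xi_ip_i$ and $\tilde r=\sum_l\zeta_lr_l$, this quadratic is

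$$-\langle p-\tilde p,r-\tilde r\rangle+\sum_{i,l}\xi_i\zeta_l[i,l].$$

Minimizing it subject to $p+\ell r=v$ gives

$$\min\Psi=-\frac{\|v-\tilde p-\ell\tilde r\|^2}{4\ell}+\sum_{i,l}\xi_i\zeta_l[i,l].$$

Put $\xi=\xi_\circ$ and $\zeta=\zeta_\circ$. Keeping only the component in $\mathcal E'$ inside the norm, we obtain

$$\min\Psi\le-\frac{\|\xi\pi+\ell\zeta\chi\|^2}{4\ell}+\xi\zeta D-(1-\xi)\zeta\alpha-\xi(1-\zeta)\beta .$$

This is nonpositive by (3.3), because $\xi^2\le\xi$ and $\zeta^2\le\zeta$. ∎

### 3.3 Scalar estimates

Put

$$t_k=\sqrt{A_k},\quad c_k=\sqrt{1+qA_k},\quad d_k=\sqrt{1+A_k},\quad e_k=\frac{d_k-c_k}2,\quad H_k=A_k-e_k^2 .$$

Since $4e_k^2\le d_k^2-c_k^2=(1-q)A_k$, we have $H_k\ge0$. Moreover,

$$(1-q)t_{k+1}=c_k+d_k,\qquad c_{k+1}=c_k+qt_{k+1},\qquad d_k=t_{k+1}-c_{k+1}. \tag{3.4}$$

The first identity is (1.2). It gives $(c_k+qt_{k+1})^2-c_{k+1}^2=q\big(A_k-t_{k+1}(d_k-c_k)\big)=0$, which is the second. The third follows from the other two. In particular, $t_1=2/(1-q)$, $c_1=(1+q)/(1-q)$, and $t_{k+1}\ge t_k+1$. The second identity then yields

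$$1+qA_k\le(1-\sqrt q)^{-2k},\qquad t_k/t_{k+1}\to1-\sqrt q. \tag{3.5}$$

For a plan, let $a_k=\sum_{i<k}\Delta_{2i}$ and $b_k=\sum_{i<k}\Delta_{2i+1}$. Then $W_{2k}=W[a_k,b_k]$ and $W_{2k+1}=W[a_{k+1},b_k]$, where

$$W[a,b]=x^2+a(x+s)(qx+s)-b\,xs .$$

**Lemma 3.3.** *Every plan has the following properties.*

*(i) $a_N\le A_N$. If equality holds, then $a_k=A_k$ and $\Delta_{2k}\lambda_{2k}=A_{k+1}$ for all $k<N$.*

*(ii) If $L\gamma_k=\ell<1/q$ for all $k$, then $b_N\le\ell A_N(q\ell)$.*

*(iii) If $L\gamma_k=\ell>1$ for all $k$, then $b_N\le A_N(1/\ell)/\ell$.*

*Proof.* Compare the decompositions of $W_j$ and $W_{j+1}$ in (2.1) and (2.3). The triangle inequality in $\mathbb R^2$ gives, for every $w\in\mathbb R^2$,

$$\sqrt{W_{j+1}(w)}\le\sqrt{W_j(w)}+\min\Big\{\sqrt{\Delta_j\lambda_j}\,|Q_j(w)|,\ \sqrt{\Delta_j/\lambda_j}\,|P_j(w)|\Big\}.$$

Take $w=(1,0)$. Proximal calls do not change $W_j(w)$, so $m_k:=\sqrt{W_{2k}(w)}=\sqrt{1+qa_k}$ satisfies, by (2.2),

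$$m_{k+1}\le m_k+q\sqrt{\Delta_{2k}\lambda_{2k}}\le m_k+\sqrt{q(m_{k+1}^2-1)},\qquad m_0=1. \tag{3.6}$$

The map $m\mapsto m-\sqrt{q(m^2-1)}$ is strictly increasing for $m\ge(1-q)^{-1/2}$, hence for $m\ge c_1$. By (3.4), it sends $c_{k+1}$ to $c_k$. Induction therefore gives $m_k\le c_k$. If $m_{k+1}=c_{k+1}$, then $m_k=c_k$ and both inequalities in (3.6) are equalities. This proves (i).

For $w=(1,-q)$ and $w=(1,-1)$, gradient calls do not change $W_j(w)$. In the first case, $m_k=\sqrt{1+qb_k}$, and $\Delta_{2k+1}\lambda_{2k+1}\le\ell b_{k+1}$ gives the outer inequality in (3.6) with $q\ell$ in place of $q$. In the second case, $m_k=\sqrt{1+b_k}$, and $\Delta_{2k+1}/\lambda_{2k+1}\le b_{k+1}/\ell$ gives it with $1/\ell$ in place of $q$. The same induction proves (ii) and (iii). ∎

**Lemma 3.4.** *Let $c,t>0$ and $0\le\vartheta<\vartheta'\le\pi$, and put*

$$W=c^2x^2+2ct\cos\vartheta\;xs+t^2s^2,\qquad\Delta=2ct(\cos\vartheta-\cos\vartheta').$$

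*At a proximal call, (2.1) holds if and only if $\Phi(\Delta\lambda)\le0$, where*

$$\Phi(z)=z^2-4t^2(1-\cos\vartheta\cos\vartheta')z+4t^4(\cos\vartheta-\cos\vartheta')^2 .$$

*The solutions form a nonempty interval $[\lambda_-,\lambda_+]$, with $\Delta\lambda_-=2t^2(1-\cos(\vartheta'-\vartheta))$ and $\lambda_-\lambda_+=t^2/c^2$.*

*Proof.* Both $W$ and $W-\Delta xs$ are nonnegative. By (2.1) and (2.3), $M$ is nonnegative at the two independent vectors $(\lambda,-1)$ and $(\lambda,1)$. Hence $M\ge0$ if and only if $\det M\ge0$. Expanding the determinant gives

$$\det M=c^2t^2(1-\cos\vartheta\cos\vartheta')-\frac\Delta4\Big(c^2\lambda+\frac{t^2}\lambda\Big)=-\frac{c^2}{4\Delta\lambda}\Phi(\Delta\lambda).$$

The roots of $\Phi$ are $2t^2(1-\cos(\vartheta'\mp\vartheta))$, and their product is $\Delta^2t^2/c^2$. ∎

## 4 Proof of Theorem 2.2

Put $n=2N$.

**Upper bound.** Run PS-ITEM with a plan of value $\tau$. By Lemma 3.1, no call increases the sum of $W_j(\hat w-w^\star)$ and the terms $\Gamma_\varphi$ and $\Gamma_g$, each multiplied by the accumulated weight of its function. Initially, this sum is $\|x^0-x^\star\|^2$. Since $W_n\ge\tau x^2$, the output $z$ satisfies

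$$\tau\|z-x^\star\|^2\le\|x^0-x^\star\|^2 .$$

**The cone program.** Let $K=\{(X,\Delta,Y)\in[0,\infty)^3:\Delta^2\le XY\}$. Consider maximizing $\tau\in\mathbb R$ over $(X_j,\Delta_j,Y_j)\in K$, $0\le j<n$, subject to

$$\begin{gathered}
W_j\ge\tfrac14\big(X_jP_j^2+2\Delta_jP_jQ_j+Y_jQ_j^2\big),\qquad W_n\ge\tau x^2,\\
Y_j/\ell_j\le C_j+\Delta_j,\qquad \ell_jX_j\le C_j+\Delta_j .
\end{gathered} \tag{4.1}$$

All semidefinite constraints have size two, so this is a second-order cone program.

A plan gives a feasible point through $X_j=\Delta_j/\lambda_j$ and $Y_j=\Delta_j\lambda_j$. Conversely, a feasible point gives a plan of value at least $\tau$. If $\Delta_j>0$, take $\lambda_j=Y_j/\Delta_j$, so that $\Delta_j/\lambda_j\le X_j$. If $\Delta_j=0$, take $\lambda_j=1$. The optimal value of (4.1) is therefore $\tau(\boldsymbol\gamma)$.

**The dual program.** For $0\le j\le n$, represent the positive semidefinite multiplier of the constraint on $W_j$ as the Gram matrix of a pair $w_j=(x_j,s_j)$ of vectors in a Euclidean plane. For $j<n$, put $\pi_j=P_j(w_j)$ and $\chi_j=Q_j(w_j)$, and let $\alpha_j,\beta_j\ge0$ be the multipliers of the scalar constraints on $Y_j$ and $X_j$, respectively. For a parity $o\in\{0,1\}$ and $-1\le j\le n$, define

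$$D_j^o=\sum_{j<i<n,\ i\equiv o}(\alpha_i+\beta_i)-\sum_{j<i\le n}\langle P_o(w_i),Q_o(w_i)\rangle,$$

and write $D_j=D_j^{j\bmod2}$. Collecting terms, the Lagrangian is

$$\begin{aligned}
&\tau(1-\|x_n\|^2)+\sum_{j=0}^n\|x_j\|^2+\sum_{j<n}\Big[\Delta_j(D_j+\alpha_j+\beta_j)-\frac{\alpha_jY_j}{\ell_j}-\beta_j\ell_jX_j\Big]\\
&\qquad-\frac14\sum_{j<n}\big(X_j\|\pi_j\|^2+2\Delta_j\langle\pi_j,\chi_j\rangle+Y_j\|\chi_j\|^2\big).
\end{aligned}$$

The cone $K$ is generated by the vectors $(\xi^2/\ell_j,\ \xi\zeta,\ \ell_j\zeta^2)$ with $\xi,\zeta\ge0$. Hence the dual program minimizes $\sum_{j=0}^n\|x_j\|^2$ subject to $\|x_n\|=1$ and, for each $j<n$, inequality (3.3) with data $(D_j,\alpha_j,\beta_j,\pi_j,\chi_j,\ell_j)$.

The dual is strictly feasible. Take all $\alpha_j=\beta_j=1$, and take $x_n,s_n$ orthonormal. Since $D_j$ depends only on later indices, we can then choose, for $j=n-1,\dots,0$, nonzero orthogonal vectors $\pi_j,\chi_j$ so long that (3.3) is strict for all $(\xi,\zeta)\ne0$. They determine a pair $w_j$ with positive definite Gram matrix.

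If the dual of a conic program is strictly feasible and has a finite value, then the primal optimum is attained and the two values agree [3, Theorem 2.4.1]. Thus, an optimal plan exists, and the dual infimum equals $\tau(\boldsymbol\gamma)$.

**Lower bound.** Fix a dual feasible point and a method in $\mathcal A(\boldsymbol\gamma)$, and take $x^0=0$. By Proposition 1.2, we may regard call $j$ as a request for $p=\operatorname{Prox}^{\ell_j}_{h_j}(v)$ and $h_j(p)$.

For each parity $o$, we maintain a record of the answers given and a candidate for that record. After stage $j$, the candidate will have defect $D_j^o$ and vectors

$$P_o(w_0+\dots+w_j),\qquad Q_o(w_0+\dots+w_j).$$

Initially, the records are empty and the candidates are $(0,0,0,-D^o_{-1})$.

At stage $j<n$, let $\mathcal E$ be the span of the query $v$ and all earlier queries and planes. Place $w_j$ isometrically in a plane $\mathcal E'\perp\mathcal E$.

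- For the function being called, add $(\pi_j,\chi_j,\beta_j,\alpha_j)$ to the candidate. Its defect changes by $\langle\pi_j,\chi_j\rangle-\alpha_j-\beta_j$ and becomes $D_j$. Dual feasibility is the hypothesis of Lemma 3.2. Append the resulting quadruple to the record, and answer with $p$ and $F$.
- For the other parity $o$, add $(P_o(w_j),Q_o(w_j),0,0)$ to the candidate. By orthogonality, it remains a candidate, and its defect becomes $D_j^o$.

At stage $n$, place $w_n$ in a plane orthogonal to all earlier vectors and to the output $z$. Move both candidates as in the second item. Their defects are now $D_n^o=0$, so they can be appended to the records.

The two completed records define convex functions $\varphi$ and $g/L$ that are consistent with all the answers. Proposition 1.2 then defines $f\in\mathcal F_{\mu,L}$. By (1.3), the solution of this instance is $x^\star=x_0+\dots+x_n$. The summands are mutually orthogonal, and $x_n\perp z$. Consequently,

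$$\frac{\|z-x^\star\|^2}{\|x^0-x^\star\|^2}\ge\frac{\|x_n\|^2}{\sum_{j=0}^n\|x_j\|^2}=\frac1{\sum_{j=0}^n\|x_j\|^2}.$$

Optimizing over dual feasible points gives $\mathcal R(\boldsymbol\gamma)\ge1/\tau(\boldsymbol\gamma)$. Each of the $2N+1$ stages uses at most three new dimensions. ∎

## 5 Proof of Theorem 2.3

The value of a plan is at most $W_{2N}(1,0)=1+qa_N$. By Theorem 2.2 and Lemma 3.3(i), $\mathcal R(\boldsymbol\gamma)\ge(1+qA_N)^{-1}$. Equality holds if and only if some plan has $a_N=A_N$ and $W_{2N}(1,\cdot)$ is minimized at $0$. The latter condition means that $b_N=(1+q)A_N=B_N$. We determine all such plans.

**Gradient calls.** Lemma 3.3(i) forces

$$\Delta_{2k}=A_{k+1}-A_k,\qquad\lambda_{2k}=A_{k+1}/(A_{k+1}-A_k). \tag{5.1}$$

These parameters satisfy (2.2). By (3.4), $\Delta_{2k}=t_{k+1}(c_k+c_{k+1})$, so $\sqrt{\Delta_{2k}\lambda_{2k}}=t_{k+1}$ and $\sqrt{\Delta_{2k}/\lambda_{2k}}=c_k+c_{k+1}$. Using (3.4) again, at call $2k$ we get

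$$\frac\Delta{4\lambda}(P+\lambda Q)^2=(c_kx-e_ks)^2,\qquad \frac\Delta{4\lambda}(P-\lambda Q)^2=\big(c_{k+1}x+(t_{k+1}-e_k)s\big)^2 .$$

Since $B_k=(1+q)A_k+2c_ke_k$ for $k<N$, the form in (2.1) is

$$M=W[A_k,b_k]-(c_kx-e_ks)^2=(B_k-b_k)xs+H_ks^2 .$$

It is nonnegative if and only if $b_k=B_k$. Thus, the weights $\Delta_{2k+1}=B_{k+1}-B_k$ are also forced, and with these weights every gradient call is admissible. Only the numbers $\lambda_{2k+1}$ remain to be chosen, and they can be chosen independently.

**Proximal calls.** Write $c=c_{k+1}$ and $t=t_{k+1}$. Let $e'=e_{k+1}$ if $k+1<N$, and $e'=0$ otherwise. By (2.3),

$$W[A_{k+1},B_k]=\big(cx+(t-e_k)s\big)^2+H_ks^2,\qquad W[A_{k+1},B_{k+1}]=(cx-e's)^2+(t^2-e'^2)s^2 .$$

Both forms are nonnegative, so the angles are well defined, and

$$t\cos\vartheta_k=t-e_k=c+\frac{1-q}2t,\qquad t\sin\vartheta_k=\sqrt{H_k},\qquad t\cos\vartheta_k'=-e'. \tag{5.2}$$

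In particular, $\vartheta_k<\pi/2\le\vartheta_k'$, and $\Delta=B_{k+1}-B_k>0$.

By Lemma 3.4, condition (2.1) reads $\lambda\in[\lambda_-,\lambda_+]$, where $\Delta\lambda_-=E_k$ and $\lambda_-\lambda_+=\delta_k^2$. Condition (2.2) reads $\Delta/B_{k+1}\le L\gamma_k/\lambda\le B_{k+1}/\Delta$. A number $\lambda$ satisfying both exists if and only if

$$L\gamma_k\in\Big[\frac{\Delta\lambda_-}{B_{k+1}},\ \frac{B_{k+1}\lambda_+}\Delta\Big]=[L\gamma_k^-,L\gamma_k^+].$$

In that case, we can take the point of $[\lambda_-,\lambda_+]$ nearest to $L\gamma_k$. The displayed interval contains $[\lambda_-,\lambda_+]$, and hence $\delta_k$.

**The first interval and the limit.** For $k=0$, we have $H_0=0$, so $\vartheta_0=0$ and the two roots in Lemma 3.4 coincide. Also $\Delta=B_1$. The interval is therefore $\{\delta_0\}$, and $\delta_0=t_1/c_1=2/(1+q)$.

For rounds other than the last, (5.2) gives $\cos\vartheta_k\to1-\rho^2/2$ and $\cos\vartheta_k'\to-\rho/2$. The limiting angles satisfy

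$$\cos(\vartheta'-\vartheta)=-\frac\rho2\Big(1-\frac{\rho^2}2\Big)+\rho\Big(1-\frac{\rho^2}4\Big)=\frac\rho2. \tag{5.3}$$

Hence $E_k/A_{k+1}\to1+\sqrt q$. Since $B_{k+1}/A_{k+1}\to1+\sqrt q$ and $\delta_k^2\to1/q$, we obtain $L\gamma_k^-\to1$ and $L\gamma_k^+\to1/q$. ∎

## 6 Proof of Theorem 2.5

Dividing $f$ and $g$ by $L$, we may assume that $L=1$.

**Admissibility of (2.4).** For the gradient call, (2.2) holds with equality, and

$$M=\rho^2U-\frac{\rho^2}4(2\sqrt q\,x-\rho s)^2=\rho^2\Big(1-\frac{\rho^2}4\Big)s^2\ge0 .$$

The form after this call is $\rho^2U+\nu(x+s)(qx+s)=U+(1+\sqrt q)\nu xs$. The form after the proximal call is $U$.

For the proximal call, apply Lemma 3.4 with $c=\sqrt q$, $t=1$, $\cos\vartheta=1-\rho^2/2$, and $\cos\vartheta'=-\rho/2$. By (5.3), $[\lambda_-,\lambda_+]=[1/\nu,\ \nu/q]$, so (2.1) holds. Condition (2.2) reads $\nu\le\gamma_k/\hat\lambda_k\le1/\nu$, which holds because $\gamma_k\in[1,1/q]$.

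**The bound.** Let $\mathcal V_k$ be the value after $k$ rounds of

$$U(\hat w-w^\star)+\Gamma_\varphi+(1+\sqrt q)\Gamma_g .$$

Two applications of Lemma 3.1 give $\mathcal V_{k+1}\le\rho^2\mathcal V_k$ for $k\ge1$.

Put $R=\|x^0-x^\star\|$ and $m=\nabla f(x^0)-\nabla f(x^\star)$. Smoothness and convexity give $\|m\|^2\le\langle m,x^0-x^\star\rangle\le R^2$. After round $0$, identity (3.1) gives $\Gamma_\varphi=(P_0Q_0)(\hat w-w^\star)$, so

$$U(\hat w-w^\star)+\Gamma_\varphi=(1+\sqrt q)\langle m,x^0-x^\star\rangle\le(1+\sqrt q)R^2 .$$

By (3.1), the inequality $4\gamma_0\langle a,b\rangle\le\|a+\gamma_0b\|^2$, and $\gamma_0\ge1$, we also have

$$\Gamma_g\le\frac{\|x^0-x^\star-\gamma_0m\|^2}{4\gamma_0}\le\frac{\max\{1,(\gamma_0-1)^2\}R^2}{4\gamma_0}\le\frac{\gamma_0R^2}4 .$$

Thus, $\mathcal V_1\le(1+\sqrt q)(4+\gamma_0)R^2/4$. Finally,

$$U\ge q\Big(1-\frac{\rho^2}4\Big)x^2=\frac{q(1+\sqrt q)(3-\sqrt q)}4x^2\ge\frac{q(1+\sqrt q)}2x^2,$$

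and the stated bound follows.

**The case $\gamma_k=1$.** Both calls have $\lambda=1/\nu$, $\theta=\nu$, and $\eta=1$. Hence $\bar r$ is not used, and $\bar p'=p$. Write $u^k$ and $x^k$ for the two points $\bar p$, and $\hat w=(z^k,s^k)$. The query to $\varphi$ is

$$\rho^2(u^k-s^k)+2\sqrt q\,\rho z^k=(1-q)y^k .$$

The form $M$ vanishes at $(1,0)$ for the gradient call and at $(1,-q)$ for the proximal call. In both cases, $P-\lambda Q$ takes the value $2\sqrt q\,\lambda$ at this vector. Moreover,

$$(P-\lambda Q)(\hat w)-(p^+-\lambda r^+)=2\lambda\big(r-Q(\hat w)\big).$$

The least-squares objective therefore vanishes when $\hat w$ is moved by $-(r-Q(\hat w))/\sqrt q$ times this vector. This minimizer is unique, since the form (2.3) is positive definite for both calls.

The gradient call thus produces $\hat w=(\bar z^{k+1}-s^k/\sqrt q,\ s^k)$. The next query is $\rho^2x^k+\nu\bar z^{k+1}-\rho s^k=v^k$. With $r=v^k-x^{k+1}$, the proximal call produces $\hat w=(\bar z^{k+1}-r/\sqrt q,\ \rho s^k+\sqrt q\,r)$. These are the updates of Algorithm 1. ∎

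## 7 Proof of Theorem 2.6

**Parts (i) and (ii).** Evaluating $W_{2N}(1,s)$ at $s=0$ and $s=-q$ shows that the value of a plan is at most $1+q\min\{a_N,b_N\}$. The lower bounds in (i) and (ii) now follow from Theorem 2.2 and Lemma 3.3 with $\ell=L\gamma$. By (3.5), they imply $\mathcal R_N(\gamma)\ge(1-\sqrt{q_\gamma})^{2N}$.

For the matching rate, put $\mu'=\min\{\mu,1/\gamma\}$ and $L'=\max\{L,1/\gamma\}$. Then $\mathcal F_{\mu,L}\subseteq\mathcal F_{\mu',L'}$, $\mu'/L'=q_\gamma$, and $\gamma\in[1/L',1/\mu']$. Apply Theorem 2.5 with these constants.

**Part (iii).** By Theorem 2.3, the first interval forces $L\gamma=\delta_0=2/(1+q)$. Conversely, $\delta_0\le\delta_k\le L\gamma_k^+$, so it remains to show that $L\gamma_k^-\le\delta_0$ for $k\ge1$.

We have $2e_k\le d_k-1$ and, by (3.4), $2e_{k+1}\le1+t_{k+1}-c_{k+1}=d_k+1$. Since $A_k\ge4$,

$$4(e_k^2+e_{k+1}^2)\le2A_k+4\le4A_k .$$

Thus, $H_k\ge e'^2$ in the notation of (5.2), and

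$$t^2\cos(\vartheta_k'-\vartheta_k)=\sqrt{H_k(t^2-e'^2)}-e'\sqrt{t^2-H_k}\ge0 .$$

It follows that $E_k\le2A_{k+1}$. Since $B_{k+1}\ge(1+q)A_{k+1}$, we conclude that $L\gamma_k^-\le2/(1+q)$.

**Part (iv).** By enlarging the function class, we may assume that $\gamma=1/L$. Then $\ell_j=1$ for all $j$. The case $N=2$ is trivial, so let $N\ge3$.

Start with two rounds in which $\lambda_j=1$ and $\Delta_j=\Delta^\circ:=3/(1-q)^2$. Condition (2.2) holds, and the forms $M$ of the first round are

$$\frac{x^2}4\qquad\text{and}\qquad\Big(x-\frac{3(x+s)}{2(1-q)}\Big)^2 .$$

Each of these rounds adds the nonnegative form $\Delta^\circ(qx^2+qxs+s^2)$ to $W$, so the second round is admissible as well.

Continue with the weights from Section 5 for the horizon $N-2$. From now on, $B_k$ and $E_k$ refer to that horizon. Compared with Section 5, each $W_j$ is increased by a nonnegative form, and each $C_j$ by $2\Delta^\circ$. The gradient calls (5.1) remain admissible, and the final value is at least $1+qA_{N-2}$.

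For the proximal calls, take $\lambda=\max\{1,\lambda_-\}$. This satisfies (2.1), because $\lambda_+\ge\delta_k>1$. Condition (2.2) then follows from

$$E_k\le B_{k+1}+2\Delta^\circ\qquad(0\le k\le N-3), \tag{7.1}$$

which we verify in three cases.

*The first round.* Since $E_0=\delta_0B_1$ and $B_1\le(3+q)A_1/2$,

$$E_0-B_1\le\frac{1-q}{1+q}\cdot\frac{2(3+q)}{(1-q)^2}\le2\Delta^\circ .$$

*The last round, if $k\ge1$.* By (5.2), $E_k=2t^2-2t\sqrt{H_k}$. We have

$$4H_k-(c_k+d_k)^2=2(1-q)A_k-4\ge0 .$$

Hence $2\sqrt{H_k}\ge(1-q)t$ by (3.4), and $E_k\le(1+q)t^2=B_{k+1}$.

*The other rounds.* Keep $t=t_{k+1}$ and $c=c_{k+1}$, and put

$$S=c+\frac{1-q}2t,\qquad\varepsilon=d_{k+1}-t\in\Big(0,\frac1{2t}\Big],\qquad\Lambda=(3-q)t+2c,\qquad\kappa=\frac5{1-q}.$$

Then $e'=(t-c+\varepsilon)/2$. By Lemma 3.4 and (5.2), $E_k$ is the smaller root of

$$\Phi(z)=z^2-4(t^2+Se')z+4t^2(S+e')^2 .$$

Take $z=t^2+ct+\kappa$. Expanding and using $c^2-qt^2=1$ gives

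$$\Phi(z)=\Lambda\big(t-\kappa(t-c)\big)+\kappa^2+2\varepsilon\Big(t^2\big(2S+t-c+\tfrac\varepsilon2\big)-Sz\Big).$$

Since $z\ge t^2$, the last term is at most $\varepsilon t^2((3-q)t+\varepsilon)\le t\Lambda/2$. By (3.4), $t-c=d_k\ge(1-q)t/2$, so $\kappa(t-c)\ge5t/2$. Therefore, $\Phi(z)\le\kappa^2-t\Lambda$.

Because $k\ge1$, we have $t\ge(c_1+t_1)/(1-q)\ge3/(1-q)^2$. Thus,

$$t\Lambda\ge3(1-q)t^2\ge\frac{27}{(1-q)^2}>\kappa^2,$$

so $\Phi(z)<0$ and $E_k\le z$. Finally, $B_{k+1}=t^2+cd_{k+1}-1$ gives

$$z\le B_{k+1}+1+\kappa\le B_{k+1}+2\Delta^\circ .$$

This proves (7.1), and Theorem 2.2 gives (iv). ∎

## 8 Conclusion

The minimax risk of (1.1) with prescribed proximal step sizes is determined by one cone program. Its feasible points give methods, and its dual feasible points give resisting oracles. The long steps of Prox-ITEM are the geometric midpoints of the optimal choices, but they are not necessary. The constant step size $2/(L+\mu)$ is exactly optimal, and a constant step size permits the TMM rate precisely when it lies in $[1/L,1/\mu]$.

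The lower bounds concern deterministic methods with a fixed order of calls and step sizes fixed in advance. We leave open the exact risk when the step sizes may be chosen adaptively from a restricted set, as well as the corresponding question for function values.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[3] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[4] H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* 15, 1964.

[5] Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.

[6] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184, 2020.

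[7] Y. Drori and A. B. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022.

[8] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[9] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62, 2017.

[10] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2, 1992.

[11] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[12] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[13] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

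[14] J. Miller, C. Scherer, F. Jakob, and A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović. Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416, 2025.

[18] A. B. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.* 199, 2023.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[20] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

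[21] K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295.

[22] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2, 2018.

[23] P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611, 2026.

[24] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

[25] A. Zoll and B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.
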